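# Identifiability of dynamical polytrees with monotone saturating links and unobserved nodes of degree two

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reconstruction results for latent linear Gaussian polytrees rest on hidden nodes having at least two children, and they leave some edges unoriented. We show that both limitations disappear when the links are nonlinear. Each node is driven by independent Gaussian noise with a positive rational spectrum. Each link is an unknown bounded, continuous, strictly monotone function followed by an unknown rational filter with no poles or zeros on the unit circle. Among such polytrees in which every sink and every node of degree one is observed, the law of the observed processes determines the whole network: the hidden nodes, all edge directions, the links and the noise spectra. The only ambiguities are the labels, scales, offsets and time origins of the hidden signals. No genericity or differentiability is assumed. For memoryless networks the same holds for all continuous, strictly monotone, non-affine links of at most linear growth. The results concern exact laws, not finite samples.

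## I. INTRODUCTION

When only part of a network is measured, a dependence between two signals has many explanations. One signal may drive the other directly, it may act through unmeasured relays, or both may descend from an unmeasured source. These explanations predict different responses to an intervention, so it matters whether passive data can tell them apart.

For trees of Gaussian variables, the classical answer is that hidden nodes can be located when they have degree at least three [1], [2]. Materassi and Salapaka [3] carried this to polytrees of linear dynamical systems through an additive log-coherence distance. They require every hidden node to have degree at least three and outdegree at least two. Their method bypasses hidden relays and returns no directions. Later methods based on directed information [4] or on independence relations [5] also recover orientations, but they still require two children for every hidden node. Relays can be counted when each edge is known to cause exactly one step of delay [6], which gives no help when the link dynamics are unknown or absent.

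Nonlinearity is known to help in related problems. It orients edges when all variables are observed [7], [8]. A single hidden variable behind two observations is treated in [9] in a small-noise limit, and in [10] when one observation is the hidden variable plus noise. Chains of hidden nonlinear relays were introduced in [11], where the question is the direction between the two ends. Nonlinear latent hierarchies are identified in [12], assuming invertibility and two pure children per hidden node. In [13], measuring the sinks is shown to identify the nonlinear links of an acyclic network, but the graph is known and every node is excited by the experimenter.

In this paper we insert an unknown monotone saturation in each link of the model of [3], with Gaussian noises and invertible filters. We prove that hidden nodes then need only **degree two and outdegree one**. Within this class, the observed law determines the directed graph and all the links. This holds for every network in the class, even if the sensors have unknown monotone characteristics. For memoryless networks, saturation can be replaced by at most linear growth, provided no link is affine. In particular, two observed variables reveal whether they are cause and effect or have a hidden common cause, and how many hidden nodes lie between them. We know of no earlier result that recovers an unknown number of noisy hidden relays without time information or a parametric form for the links.

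Several ingredients of the proof have precedents. Peeling a tree from its ends comes from [2], [3]. Injectivity of conditional expectations is a standard tool for measurement error [14], and entire characteristic functions are used for deconvolution in [15]. Analytic continuation was used in [16] to recover the layers of a deterministic neural network. The main new step is a rigidity property: a signal cannot look like Gaussian noise plus an independent input in two different coordinates. We derive it from theorems of Radó and Pólya.

Section II defines the model and Section III states the problem. Section IV develops the tests used in Section V to prove the main theorem. Section VI gives examples and shows why the graphical condition is imposed.

## NOTATION

- $\mathbb T$: the time set, either $\mathbb Z$ or $\{0\}$
- $\delta_0$: the unit impulse at time $0$
- $\langle k,x\rangle=\sum_t k(t)x(t)$, where $k$ is always real and finitely supported
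- $f(x)$: the sequence obtained by applying $f$ to each sample of $x$
- $\overset d=$: equality in law
- $\mathcal D$: the functions $e^{\mathrm i\langle k,\cdot\rangle}$ of one or several sequences, with $k$ rational. This countable family contains $1$ and determines finite complex measures.

## II. PRELIMINARY DEFINITIONS

**Definition 1 (Graphs):** A *polyforest* is a finite directed graph with no undirected cycle, and a *polytree* is a connected polyforest. A *sink* is a node without children. A node is *extremal* if it is a sink or has degree one. The *branch* of an edge $p\to j$ is the component that contains $p$ once the edge is deleted. Every node counts as its own ancestor and descendant.

**Definition 2 (Networks):** A *network* on a polyforest $T$ is a system
$$
x_j=e_j+u_j,\qquad u_j=\sum_{i\to j}H_{ji}\,f_{ji}(x_i). \tag{1}
$$
The noises $e_j$ are independent and Gaussian, with arbitrary means. Each $f_{ji}:\mathbb R\to\mathbb R$ is continuous and strictly monotone. We consider two types.

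- **Dynamic:** $\mathbb T=\mathbb Z$. Each $e_j$ is stationary, with a rational spectral density that is finite and positive on the unit circle. Each $H_{ji}(z)$ is real rational, with no poles or zeros on the unit circle. Each $f_{ji}$ is bounded.
- **Static:** $\mathbb T=\{0\}$. Each $e_j$ has positive variance and $H_{ji}=1$. Each $f_{ji}$ is non-affine and satisfies $|f_{ji}(a)|\le C(1+|a|)$.

As in [3], the filters need not be causal. Both $H_{ji}$ and its inverse have summable impulse responses. In both types no $f_{ji}$ is affine, and the samples of every node and link output are sub-Gaussian. The processes in a branch depend only on the noises in that branch.

**Definition 3 (Equivalence):** Two networks are *equivalent over a common node set $K$* if, after relabeling the nodes outside $K$, they have the same directed graph and a substitution
$$
x_i'(t)=\alpha_i x_i(t-d_i)+\beta_i,\qquad \alpha_i\ne0, \tag{2}
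$$
turns the equations and noise laws of one into those of the other. Here $d_i\in\mathbb T$, and $d_i=0$ for $i\in K$. Links are compared as operators $x\mapsto Hf(x)$, and additive constants may be moved from a link to the mean of the noise.

**Definition 4 (Reduced networks):** A network with a set of observed nodes is *reduced* if all its extremal nodes are observed. Equivalently, every hidden node has degree at least two and outdegree at least one.

## III. PROBLEM FORMULATION

A reduced network of known type is measured through signals $g_i(x_i)$, $i\in K$. The sensor characteristics $g_i:\mathbb R\to\mathbb R$ are continuous and strictly monotone. The number of hidden nodes, the graph, the links, the noise laws and the $g_i$ are all unknown. Does the joint law of the measurements determine the network, among reduced networks, up to equivalence?

A dynamic network is ergodic, being a time-invariant function of mixing Gaussian processes. One infinite record therefore determines this law almost surely.

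## IV. PRELIMINARY RESULTS

We use two standard facts about a noise $e$ as in Definition 2. In the dynamic case they hold because its spectrum is bounded above and away from zero.

**(G1)** For finite $F\subset\mathbb T$, the vector $e|_F$ is a function of the other samples plus a nondegenerate Gaussian vector independent of them. Hence $x_j|_F$ has a positive density, given the other samples of $x_j$ and the non-descendants of $j$. In particular, $x_j$ has full support in $\mathbb R^{\mathbb T}$.

**(G2)** (Cameron–Martin [17].) For $h\in\ell^2(\mathbb T)$ there is a centered Gaussian linear functional $\zeta_h$ of $e$ such that
$$
E\,\Phi(e+mh)=E\big[\Phi(e)\exp(m\zeta_h-\tfrac12m^2E\zeta_h^2)\big].
$$
If $\Phi(e)\in L^2$, the right side is entire in $m$, and likewise for several shifts at once. As $h$ ranges over a dense subspace of $\ell^2$, the variables $\exp\zeta_h$ span a dense subspace of $L^2(\sigma(e))$.

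### A. Information is not lost along the edges

We call $R$ *complete for* $Y$ if every $\Phi(Y)\in L^2$ with $E[\Phi(Y)\mid R]=0$ vanishes almost surely.

**Lemma 5:** Let $d$ be a descendant of $i$. The conditional law of $x_d$ given $x_i$ is a Markov kernel that is injective on finite complex measures. Consequently $x_d$ is complete for $x_i$, and any two nodes with a common ancestor are dependent.

*Proof:* Each edge of the path from $i$ to $d$ acts as $x\mapsto Hf(x)+w$. Here $w$ collects the noise of the head and the inputs from its other parents. Since there is no undirected cycle, $x_i$ and these $w$ are independent. This defines the kernel for every input sequence, and we always use this version.

The map $x\mapsto Hf(x)$ is Borel and injective, so it acts injectively on measures. On each finite window, the characteristic function of $w$ is analytic and hence nonzero on a dense set. Convolution with the law of $w$ is therefore injective too. Completeness follows by applying the kernel to $\Phi\cdot\mathrm{Law}(x_i)$.

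If $a$ and $b$ have a common ancestor, the path between them consists of two directed paths leaving a node $h$. The processes $x_a,x_b$ are independent given $x_h$. If they were independent, completeness of $x_b$ would make $E[\varphi(x_a)\mid x_h]$ constant for all bounded $\varphi$. Then $x_a$ would be independent of $x_h$, and so not complete for it. ■

**Lemma 6:** Let $j$ have parents $p_1,\dots,p_r$, with $r\ge1$. Let $K$ contain all extremal nodes that lie in the branches of the edges $p_l\to j$, and let $R_l$ collect the processes of $K$ in the $l$-th branch. Then:

1. $R_l$ is complete for $x_{p_l}$;
2. any subfamily of the $R_l$ is jointly complete for the corresponding parents;
3. $(R_1,\dots,R_r)$ is complete for $x_j$.

*Proof:* Deferred to the Appendix. ■

### B. Rigidity of coordinates

**Lemma 7:** Let $P=(P_n)$ and $Q=(Q_n)$ be countable families of entire functions, and let $M:\mathbb R\to\mathbb R$ be continuous and nonconstant. Assume that:

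1. $Q(w)$ and $Q(\tilde w)$ are linearly independent for all distinct $w,\tilde w\in\mathbb C$;
2. $P(a)$ is a nonzero multiple of $Q(M(a))$ for every real $a$;
3. for some nonconstant entire $G$ that is bounded on $\mathbb R$, the function $G\circ M$ agrees on $\mathbb R$ with a quotient of entire functions of finite order.

Then $M$ is a polynomial.

*Proof:* Deferred to the Appendix. ■

The first consequence is that later noise and later links cannot conceal a nonlinearity.

**Lemma 8 (Link test):** Let $i\to c$ have link $(H,f)$, and let $d$ be a descendant of $c$. Fix the samples $x_i(t)$, $t\neq0$, and let $\kappa(w)$ be the law of $x_d$ when $x_i(0)=w$. Let $\psi$ be a homeomorphism of $\mathbb R$ of at most linear growth. Suppose that
$$
\int\varphi\,d\kappa(\psi(a))=\frac{P_\varphi(a)}{P_1(a)},\qquad a\in\mathbb R,\ \varphi\in\mathcal D, \tag{3}
$$
where the $P_\varphi$ are entire of finite order and $P_1$ has no real zero. Then $f\circ\psi$ is affine.

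*Proof:* The output of the link is $v+mh$, where $v$ is fixed, $h\ne0$ is the impulse response of $H$, and $m=f(x_i(0))$. Let $\nu_m$ be the resulting law of $x_c$.

By (G2) applied to $e_c$, the family $\nu_m$ extends to complex $m$ as an entire family of complex measures of total mass one. Their characteristic functions are $e^{\mathrm i m\langle k,h\rangle}\hat\nu_0(k)$, so they are pairwise distinct. By Lemma 5, so are their images $\mu_m$ at node $d$.

Put $Q_\varphi(m)=\int\varphi\,d\mu_m$. Since $Q_1=1$, condition 1 of Lemma 7 holds. Condition 2 holds for $M=f\circ\psi$ by (3). For condition 3 take any nonconstant $Q_\varphi$, which is bounded by $1$ on $\mathbb R$. Thus $f\circ\psi$ is a polynomial of at most linear growth. ■

The next test recognizes a sink even when it is seen through an unknown distortion.

**Lemma 9 (Sink test):** Let $j$ be a node of a network, and let $K\not\ni j$ contain all other extremal nodes. Suppose that
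$$
(x_j,\,x_K)\overset d=(\psi(e+U),\,R),
$$
where:

- $\psi$ is a homeomorphism of $\mathbb R$;
- $e$ is a noise as in Definition 2, independent of $(U,R)$;
- $U(0)$ is sub-Gaussian, and $R$ is complete for $U$.

Then $j$ is a sink and $\psi$ is affine.

*Proof:* Write $X=e+U$. For $a\ge0$, both $\Pr(X(0)>a)$ and $\Pr(X(0)<-a)$ are at least $ce^{-Ca^2}$. Since $\psi(X(0))$ is sub-Gaussian, $\psi$ has at most linear growth.

If $\gamma$ is a Gaussian density, then $|\gamma(a-u)|\le Ce^{C(\operatorname{Im}a)^2}$ for all real $u$. Any average of $\gamma(a-u)$ over $u$ with bounded weights is therefore entire in $a$, of order at most two.

*Step 1: $f_{cj}\circ\psi$ is affine for every child $c$ of $j$.* Choose a sink $d$ that descends from $c$, and let $R_d$ be the corresponding component of $R$. Put $\xi=(X(t))_{t\ne0}$. By (G1), $X(0)=\varepsilon+\tilde U$, where $\varepsilon$ has a Gaussian density $\gamma_0$ and is independent of $(\tilde U,\xi,R)$. Hence
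$$
E[\varphi(R_d)\mid X(0)=a,\ \xi]=\frac{P_\varphi(a)}{P_1(a)},\qquad P_\varphi(a)=E[\gamma_0(a-\tilde U)\varphi(R_d)\mid\xi].
$$
The kernel of Lemma 5 gives the same conditional expectation. For almost every $\xi$, (3) therefore holds for all $\varphi\in\mathcal D$ and almost every $a$. By continuity it holds for every $a$, and Lemma 8 applies.

In the dynamic case $f_{cj}\circ\psi$ is bounded and nonconstant, so this already shows that $j$ has no child.

*Step 2: if $j$ has a parent, $\psi$ is affine.* Let $K^+$ be the part of $K$ in the branches of the edges entering $j$. Let $\gamma$ and $\gamma_j$ be the densities of $e(0)$ and $e_j(0)$, and put
$$
P_\varphi(a)=E[\gamma(a-U(0))\varphi(R_{K^+})],\qquad Q_\varphi(w)=E[\gamma_j(w-u_j(0))\varphi(x_{K^+})].
$$
Comparing conditional expectations gives $P_\varphi(a)/P_1(a)=Q_\varphi(\psi(a))/Q_1(\psi(a))$. This is condition 2 of Lemma 7 with $M=\psi$.

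For condition 1, suppose that $\alpha Q(w)+\beta Q(\tilde w)=0$ with $w\neq\tilde w$. By Lemma 6,
$$
\alpha\gamma_j(w-u_j(0))+\beta\gamma_j(\tilde w-u_j(0))=0\quad\text{a.s.}
$$
The variable $u_j(0)$ has no atoms, by (G1) and strict monotonicity. A nontrivial combination of these two functions has only isolated zeros, so $\alpha=\beta=0$.

For condition 3, let $G$ and $F$ be the distribution functions of $x_j(0)$ and $X(0)$. Both are entire of finite order, and $G\circ\psi$ is $F$ or $1-F$. So $\psi$ is a polynomial, and hence affine.

*Step 3: if $j$ has no parent, $\psi$ is affine.* Define $P_\varphi$ as in Step 2, now with all of $R$. If $j$ has children $c_1,\dots,c_r$, the network is static. Then (G2) gives entire functions $G_\varphi$ on $\mathbb C^r$ with
$$
P_\varphi(a)=P_1(a)\,G_\varphi\big(f_{c_1j}(\psi(a)),\dots,f_{c_rj}(\psi(a))\big).
$$
If $j$ is isolated, this holds with $G_\varphi$ constant. By Step 1 the arguments of $G_\varphi$ are affine in $a$, so the identity extends to complex $a$.

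A zero $a$ of $P_1$ would thus give $E[\gamma(a-U(0))\mid R]=0$. This contradicts completeness, because $\gamma$ has no zeros. So the density $P_1$ of $X(0)$ is zero-free and of order at most two. By Hadamard's theorem it is Gaussian. The variable $x_j(0)=e_j(0)$ is also Gaussian, and a homeomorphism carrying one nondegenerate Gaussian law to another is affine.

Thus $\psi$ is affine in all cases. By Step 1, any link leaving $j$ would be affine, so there is none. ■

### C. Separating the parents of a sink

Independent observed nodes may reach a sink through different parents, or they may merge first at a hidden node. The following test distinguishes these situations.

**Lemma 10 (Grouping test):** Let $K$ contain all extremal nodes and let $j$ be a sink. Color each node of $K\setminus\{j\}$ red or blue. Suppose that the red processes are independent of the blue ones. Suppose also that, for every $k$,
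$$
E\big[e^{\langle k,x_j\rangle}\mid x_{K\setminus\{j\}}\big]
$$
is a function of the red processes times a function of the blue ones. Then no component of $T-j$ contains both colors.

*Proof:* Call a node of $T-j$ *visible* if it has a descendant in $K\setminus\{j\}$. By Lemma 5 all such descendants have the same color. A connected set of visible nodes therefore carries only one color.

A node that is not visible lies outside $K$, and every maximal directed path from it ends at $j$. It thus has exactly one child. Also, if $n\to c$ lies on a directed path to $j$ and $n$ is visible, then the whole branch of this edge is visible. Indeed, a directed path from that branch to $j$ must pass through $n$.

Suppose some component contains both colors. It contains a node that is not visible, so it is the branch of an edge into $j$. Among the edges on directed paths to $j$ whose branch contains both colors, take $n\to c$ with the smallest branch. Then $n$ is not visible, so this branch consists of $n$ and the branches of its incoming edges. Each of the latter has one color, and both colors occur. Write accordingly $u_n=u^{\rm r}+u^{\rm b}$.

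Let $g_k(u)$ be the expectation of $e^{\langle k,x_j\rangle}$ when $x_n=e_n+u$. Since red and blue are independent, the assumed product form persists when we condition only on the processes of $K$ in the incoming branches of $n$. That conditional expectation is the image of $g_k(u^{\rm r}+u^{\rm b})$ under a tensor product of two operators, both injective by Lemma 6. Such a map preserves the rank of a tensor. Hence $g_k(u^{\rm r}+u^{\rm b})$ is a function of the red parents times a function of the blue parents. By continuity and full support, this holds for all values of the parent sequences.

Fix constant values of the parents, and let $u^0$ be the resulting input. The filters are invertible and the functions $f$ have open ranges. We can therefore add $s\delta_0$ to $u^{\rm r}$ and $s'\delta_0$ to $u^{\rm b}$ for all small $s,s'$. The function $G_k(s)=g_k(u^0+s\delta_0)$ then satisfies
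$$
G_k(s+s')G_k(0)=G_k(s)G_k(s').
$$
It is entire by (G2), so $G_k(s)=G_k(0)e^{\lambda(k)s}$ for all $s$, with $\lambda(k)$ real.

In the dynamic case $G_k$ is bounded on $\mathbb R$, because $x_j-e_j$ is bounded. So $\lambda(k)=0$ for all $k$, and the law of $x_j$ does not depend on $s$. This contradicts Lemma 5.

In the static case, let $\kappa(w)$ be the law of $x_j$ given $x_n=w$. Gaussian smoothing is injective on continuous functions of exponential growth, so
$$
\int e^{kx}\,\kappa(w)(dx)=C(k)e^{\lambda(k)w}.
$$
The logarithm of the left side is convex in $k$ for every real $w$. Letting $w\to\pm\infty$ shows that $\lambda(k)$ is both convex and concave, so $\lambda(k)=\lambda_1k$. Thus $\kappa(w)$ is $\kappa(0)$ translated by $\lambda_1w$. Now (3) holds with $\psi$ the identity and each $P_\varphi$ a multiple of an exponential. Lemma 8 makes $f_{cn}$ affine, a contradiction. ■

From now on we compare two networks of the same type, the second marked by primes. They *agree on $K$* if $K$ contains the extremal nodes of both and
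$$
(x_i')_{i\in K}\overset d=(\psi_i(x_i))_{i\in K} \tag{4}
$$
for some homeomorphisms $\psi_i$ of $\mathbb R$.

**Lemma 11 (Parent extraction):** Let two networks agree on $K$, and let $j$ be a sink of both, with $\psi_j$ the identity. Let $p\to j$ and $p'\to j$ be edges of the two networks, with links $(H,f)$ and $(H',f')$. Suppose that their branches meet $K$ in the same set $B$, and put $R=(\psi_i(x_i))_{i\in B}$ and $R'=x'_B$. Then there are a homeomorphism $\psi$, a shift $d\in\mathbb T$ and a constant $b$ such that
$$
(x'_{p'},R')\overset d=\big(\psi(x_p(\cdot-d)),R\big), \tag{5}
$$
$$
H'f'\big(\psi(x(\cdot-d))\big)=Hf(x)+b\quad\text{for every sequence }x. \tag{6}
$$

*Proof:* Put $v=Hf(x_p)$ and $v'=H'f'(x'_{p'})$. Fix $k$, taking $k=1$ in the static case. Define the entire functions
$$
L_\varphi(z)=E[e^{z\langle k,v\rangle}\varphi(R)],\qquad L'_\varphi(z)=E[e^{z\langle k,v'\rangle}\varphi(R')].
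$$
Since $x_j-v$ is independent of $(v,R)$, for real $z$ we have
$$
\frac{L_\varphi(z)}{L_1(z)}=\frac{E[e^{z\langle k,x_j\rangle}\varphi(R)]}{E[e^{z\langle k,x_j\rangle}]}=\frac{L'_\varphi(z)}{L'_1(z)}.
$$
So $L'_\varphi=mL_\varphi$ for all $\varphi$, where $m=L_1'/L_1$ is meromorphic.

By Lemma 6, at every complex $z$ some $L_\varphi(z)$ is nonzero, and so is some $L'_\varphi(z)$. Hence $m$ has neither poles nor zeros. Its order is at most one in the dynamic case and at most two in the static case. By Hadamard's theorem,
$$
m(z)=\exp(\alpha z^2+\beta z)
$$
with $\alpha,\beta$ real, and $\alpha=0$ in the dynamic case.

Suppose that $\alpha>0$ in the static case. Then $(v',R')\overset d=(e+v,R)$ for an independent nondegenerate Gaussian $e$. It follows that $f'$ is onto $\mathbb R$. Also $p'\notin B$, since $v'$ is not a function of $R'$. Apply Lemma 9 to node $p'$ in its branch, regarded as a network, with $U=v$ and homeomorphism $(f')^{-1}$. It shows that $f'$ is affine, a contradiction. The case $\alpha<0$ is symmetric.

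Thus $\alpha=0$, and differentiating at zero gives $\beta=E\langle k,v'\rangle-E\langle k,v\rangle$. Consequently
$$
(v',R')\overset d=(v+b,R),\qquad b=Ev'(0)-Ev(0).
$$
Applying $(H')^{-1}$ gives
$$
(f'(x'_{p'}),R')\overset d=(Af(x_p)+c,R),
$$
where $A=(H')^{-1}H$ and $c$ is a constant. In the static case $A=1$.

In the dynamic case, identify $A$ with its impulse response, and let $\ell,\ell'$ be the lengths of the ranges of $f,f'$. Because $x_p$ has full support, the support of $(Af(x_p))(0)$ has diameter $\|A\|_1\ell$. So $\|A\|_1\ell=\ell'$, and symmetrically $\|A^{-1}\|_1\ell'=\ell$. Therefore
$$
1=\sum_tA(t)A^{-1}(-t)\le\|A\|_\infty\|A^{-1}\|_1=\frac{\|A\|_\infty}{\|A\|_1}.
$$
This forces $A$ to have a single nonzero coefficient.

In both cases, then, $A$ is a gain $a$ times a shift by some $d$. The open intervals $f'(\mathbb R)$ and $af(\mathbb R)+c$ have the same closure, so they coincide. The homeomorphism $\psi=(f')^{-1}\circ(af+c)$ satisfies (5) and (6). ■

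## V. RECURSIVE PEELING OF A POLYTREE

The proof removes one sink at a time and adds its parents to the known nodes. A newly exposed parent is known only up to a monotone distortion. The distortion is resolved later, when that node has itself become a sink. Each pass has four steps, all performed on exact laws:

1. Select a sink and fix its coordinate (Lemma 9).
2. Group the other known nodes by branches (Lemma 10).
3. Extract one parent from each branch (Lemma 11).
4. Delete the sink.

**Theorem 12:** Consider two reduced networks, both dynamic or both static, with the same observed set $K$ and any finite numbers of hidden nodes. Let $g_i,g_i'$ be continuous and strictly monotone. If
$$
(g_i(x_i))_{i\in K}\overset d=(g_i'(x_i'))_{i\in K},
$$
then the networks are equivalent over $K$. For $i\in K$, the substitution (2) is the map $(g_i')^{-1}\circ g_i$, which is therefore affine.

*Proof:* By full support, $g_i$ and $g'_i$ have the same range. So (4) holds with $\psi_i=(g_i')^{-1}\circ g_i$. We show that agreement on $K$ implies equivalence, with substitutions $\psi_i$ on $K$, by induction on the number of nodes of the first network. If it is empty, then $K$ is empty. The second network then has no sink and is empty too.

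*Step 1.* Let $j$ be a sink of $T$, so that $j\in K$. Its noise is independent of $u_j$ and of $x_{K\setminus\{j\}}$. The latter processes are complete for $u_j$, by Lemma 6 or trivially if $u_j=0$. Apply Lemma 9 to the second network. It shows that $j$ is a sink of $T'$ and that $\psi_j$ is affine. After rescaling and translating $x_j$, we may take $\psi_j$ to be the identity.

*Step 2.* Every component of $T-j$ or $T'-j$ contains an extremal node of the original graph, and hence a node of $K\setminus\{j\}$. Choose a component of $T'-j$. Color its nodes in $K$ red and the other nodes of $K\setminus\{j\}$ blue.

The components of $T'-j$ are independent and contribute additively to $x_j'$. So the two hypotheses of Lemma 10 hold for the second network, and by (4) for the first. No component of $T-j$ therefore contains both colors. Since the chosen component was arbitrary and the roles of the networks can be exchanged, $T-j$ and $T'-j$ induce the same partition of $K\setminus\{j\}$.

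A class of this partition lies in the branch of a parent of $j$ exactly when its processes are not independent of $x_j$. Indeed, for such a branch Lemma 6 makes the conditional expectation of $e^{x_j(0)}$ nonconstant, while the other components are independent of $x_j$. The parents of $j$ in the two networks are thus paired by their classes.

*Step 3.* Apply Lemma 11 to each pair $p,p'$.

If $p\in K$, then (5) shows that $x'_{p'}$ and $x'_p$ determine each other. Distinct nodes cannot do so, because one of them is not an ancestor of the other and (G1) applies to it. Hence $p'=p$, and
$$
\psi(x_p(t-d))=\psi_p(x_p(t))\quad\text{a.s.}
$$
By (G1), $d=0$ and $\psi=\psi_p$. The case $p'\in K$ is symmetric.

If neither node is in $K$, give $p'$ the label $p$ and shift its time origin so that $d=0$. This multiplies the adjacent filters by powers of $z$, which keeps the network within Definition 2. Set $\psi_p=\psi$.

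*Step 4.* Delete $j$ from both networks, and let $\tilde K$ consist of $K\setminus\{j\}$ and the parents of $j$. Only these parents can have become extremal. The components of each remaining network are independent, so (4) and (5) show that the remaining networks agree on $\tilde K$. By induction they are equivalent, and all $\psi_i$, $i\in\tilde K$, are affine.

By (6), the same substitution matches the links into $j$ up to additive constants. Finally, $x_j\overset d=x_j'$, and each is the sum of its noise and its independent link outputs. Dividing moment generating functions shows that $e_j$ and $e_j'$ have the same law, once those constants are moved to the mean. ■

## VI. EXAMPLES

### A. Two observed nodes

A reduced polytree with observed nodes $1$ and $2$ is a path
$$
1\leftarrow\cdots\leftarrow h\rightarrow\cdots\rightarrow2,
$$
with $r$ edges on the left and $s$ on the right, where $r+s\ge1$. If $r=0$, node $1$ causes node $2$ through $s-1$ hidden relays. If $s=0$, the reverse holds. Otherwise $h$ is a hidden common cause.

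With static linear links, every pair $(r,s)$ can produce every bivariate Gaussian law with correlation $0<|\rho|<1$. With the links of Definition 2, Theorem 12 shows that the observed law determines $(r,s)$ and every link on the path. In the static case the links may be leaky rectifiers, or $a+\epsilon\tanh a$ for any $\epsilon>0$. Since the sensor characteristics are arbitrary, the copula of the two variables suffices.

### B. Step by step peeling

Let $1,2,3$ be observed and $a,b,c$ be hidden, with edges
$$
1\to a,\qquad c\to a,\qquad c\to2,\qquad a\to b,\qquad b\to3.
$$
No hidden node meets the conditions of [3], but the network is reduced.

First remove the sink $3$. Although $x_1$ and $x_2$ are independent, Lemma 10 places them in one branch, so a single parent $b$ is exposed. Removing $b$ exposes $a$ in the same way. At $a$ the classes split into $\{1\}$ and $\{2\}$, which yields the known parent $1$ and the new parent $c$. The parent of $2$ is then recognized as $c$. The isolated nodes $1$ and $c$ remain, and their Gaussian laws fix their coordinates.

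### C. Polytrees that are not reduced

**Proposition 13:** Every polytree with a hidden extremal node carries a network of each type whose observed law also arises from a non-isomorphic polyforest.

*Proof:* Deleting a hidden sink does not change the observed law. If there is no hidden sink, some hidden node $h$ has no parent and one child. Take a static network with bounded links, and give $h$ a new hidden parent through a bounded link. Precompose the outgoing link of $h$ with the increasing homeomorphism that carries the new law of $x_h$ to the old one. The new link is again bounded, continuous and strictly monotone, and the observed law is unchanged. Independent repetitions in time give a dynamic example. ■

The last construction can be iterated. Hence even the length of a dangling hidden chain need not be determined by the observations.

## VII. CONCLUSIONS

For Gaussian-driven polytrees with monotone saturating links and invertible rational filters, the law of the observed nodes determines any reduced network within that class. This includes all edge directions and all hidden relays. For static networks with monotone links of at most linear growth, it is enough that no link be affine. The degree conditions of the linear theory therefore reflect linearity rather than a general limit of passive observation. The proof uses deconvolution and analytic continuation and gives no finite-sample rates. Such rates, non-monotone links and graphs with cycles are left open.

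## APPENDIX

*Proof of Lemma 6:* We use induction on $j$ in a topological order.

Claim 1 is trivial if $p_l\in K$. If $p_l$ has a child other than $j$, that child leads to a sink within the branch. The sink is in $K$, and Lemma 5 applies. In the remaining case $p_l\notin K$ has only one child. It is not extremal, so it has a parent, and claim 3 for $p_l$ applies.

For claim 2, the pairs $(x_{p_l},R_l)$ are independent. The joint conditional expectation is thus a tensor product of bounded injective operators on Hilbert spaces, and such a product is injective.

For claim 3, let $\Phi(x_j)\in L^2$ have zero conditional expectation given $(R_1,\dots,R_r)$. Put $g(u)=E\,\Phi(e_j+u)$. The noise $e_j$ is independent of the branches, so claim 2 gives $g(u_j)=0$ almost surely. Moreover $\Phi(e_j+u)\in L^2$ for almost every value $u$ of $u_j$.

Fix a parent $p$, with link $(H,f)$, and a finite set $F\subset\mathbb T$. Condition on the other parents and on the samples of $x_p$ outside $F$. By (G1), the conditional law of $f(x_p)|_F$ is equivalent to a product of atomless measures. For almost every $u$, the function
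$$
m\longmapsto g(u+Hm),\qquad m\in\mathbb R^F,
$$
therefore vanishes almost everywhere for such a product measure. By (G2) it is real analytic. The zero set of a nonzero real analytic function is null for every product of atomless measures, by Fubini's theorem and induction on the dimension. So the function vanishes identically.

There are countably many sets $F$. Hence, for almost every $u$, we have $E\,\Phi(e_j+u+Hm)=0$ for all finitely supported $m$. The sequences $Hm$ form a dense subspace of $\ell^2$. By (G2), $\Phi(e_j+u)=0$ almost surely, and so $\Phi(x_j)=0$. ■

*Proof of Lemma 7:* We use two classical theorems.

- **Radó** [18]: a continuous function on a plane domain that is holomorphic wherever it is nonzero is holomorphic on the whole domain.
- **Pólya** [19]: if $G$ and $M$ are entire and $G\circ M$ has finite order, then $M$ is a polynomial or $G$ has order zero.

Dividing the $P_n$ by a Weierstrass product, we may assume that they have no common zero. Condition 2 is unaffected. As in the factorization theory of entire functions [21], consider the coincidence set
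$$
Z=\{(a,w)\in\mathbb C^2:\ P_n(a)Q_l(w)=P_l(a)Q_n(w)\text{ for all }n,l\}.
$$
This is a closed analytic set. By condition 1 it contains at most one point above each $a$. Let $Z_1$ be the closed set of its non-isolated points. By condition 2, $Z_1$ contains the graph of $M$.

The set $Z_1$ is analytic of pure dimension one, and it meets each vertical line at most once. Near any of its points it is therefore the zero set of a reduced Weierstrass polynomial in $w$ [20]. The degree of this polynomial is the number of points above a generic nearby $a$, which is one. So $Z_1$ is the graph of a holomorphic function on an open set containing $\mathbb R$. Let $\Omega$ be the component of that open set containing $\mathbb R$, and denote the function on $\Omega$ again by $M$.

Since $Z_1$ is closed, $|M(a)|\to\infty$ whenever $a$ approaches a point of $\partial\Omega$. In particular, the zeros of $M$ have no accumulation point in $\mathbb C$. On the complement of these zeros, define a function equal to $1/M$ in $\Omega$ and to $0$ outside $\Omega$. It is continuous, so it is holomorphic by Radó's theorem. It is not identically zero, so its zeros are isolated. Hence $M$ is meromorphic on $\mathbb C$.

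Now use condition 3. The function $G$ is nonconstant and bounded on $\mathbb R$, so it is transcendental. A pole of $M$ would then be an essential singularity of $G\circ M$. This is impossible, because $G\circ M$ is a quotient of entire functions. So $M$ is entire, and $G\circ M$ is entire of finite order.

Finally, $G$ has positive order. Otherwise the Phragmén–Lindelöf principle would bound it in both half-planes, and it would be constant. By Pólya's theorem, $M$ is a polynomial. ■
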